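# Critical temperatures for the exponential weighting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector observed in white Gaussian noise of known variance $\sigma^2$ is estimated by exponential weighting of ordered smoothers at temperature $\beta$. We use the a priori weights and a condition on the family introduced by Chernousova, Golubev and Krymova. For $\beta\ge4$, the risk exceeds the oracle risk $r$ by at most a term logarithmic in $r/\sigma^2$. For $\beta<4$, the known general remainder is of order $\sigma\sqrt r$. We prove that for $1\le\beta<4$ the worst-case coefficient of $\sigma\sqrt r$ equals $\exp[-2/(4-\beta)]$ up to powers of $4-\beta$. For the spectral cut-off and vectors whose coordinates are nonincreasing in absolute value, we show that the critical temperature is $5/4$: the remainder is at most of order $\sigma^2$ above it and may be of order $\sigma\sqrt r$ below it. When these coordinates follow a power law, we compute the leading term of the remainder, which changes sign at $\beta=7/8$.

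## 1 Introduction and main results

Consider estimating a vector $\mu\in\mathbb R^n$ from the data
$$Y_i=\mu_i+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $\xi_i$ are independent $\mathcal N(0,1)$ random variables and $\sigma>0$ is known. We are given linear estimates $h\cdot Y$, $h\in\mathcal H$. Here $\mathcal H\subset\mathbb R^n$ is finite and the dot denotes the coordinatewise product. The risk of $h\cdot Y$ and the oracle risk are
$$R(\mu,h)=\mathbf E_\mu\|h\cdot Y-\mu\|^2=\|(1-h)\cdot\mu\|^2+\sigma^2\|h\|^2,\qquad r(\mu,\mathcal H)=\min_{h\in\mathcal H}R(\mu,h).$$

The exponential weighting method replaces $R(\mu,h)$ by its unbiased estimate
$$\widehat R(Y,h)=\|(1-h)\cdot Y\|^2+2\sigma^2\sum_{i=1}^nh_i-n\sigma^2 .$$
Given a temperature $\beta>0$ and a priori weights $\pi_h>0$, it computes
$$\bar\mu^\beta(Y)=\sum_{h\in\mathcal H}w_h\,h\cdot Y,\qquad w_h=\frac{\pi_h\exp[-\widehat R(Y,h)/(2\beta\sigma^2)]}{\sum_{f\in\mathcal H}\pi_f\exp[-\widehat R(Y,f)/(2\beta\sigma^2)]}. \tag{1.2}$$
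For $\beta=0$, all the weight is put on the minimizer of $\widehat R(Y,h)$, which is the method of Akaike [1] and Mallows [17]. Our aim is to find how the remainder
$$D^\beta(\mu,\mathcal H)\stackrel{\rm def}=\mathbf E_\mu\|\bar\mu^\beta(Y)-\mu\|^2-r(\mu,\mathcal H)$$
depends on $\beta$ for families of the following kind.

**Definition 1.1.** $\mathcal H$ is a set of ordered multipliers if $1\ge h_1\ge\dots\ge h_n\ge0$ for each $h\in\mathcal H$, and any $h,g\in\mathcal H$ satisfy either $h\le g$ or $h\ge g$ coordinatewise.

Smoothing splines, Tikhonov's regularization and the spectral cut-off all lead to such sets. Below, $K$ denotes absolute positive constants, and $C(\cdot)$, $c(\cdot)$ denote positive constants depending only on their arguments. For $\beta=0$, the basic result is due to Kneip [13].

**Theorem 1.1.** *For any set of ordered multipliers and any $\mu$,*
$$D^0(\mu,\mathcal H)\le K\sigma^2\sqrt{1+r(\mu,\mathcal H)/\sigma^2}.$$

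For $\beta>0$ we use two conditions from [4, 8]. Let $\|h\|_1=\sum_i|h_i|$, and let $h^+$ be the successor of $h$ in $\mathcal H$.

**Condition 1.1.** The largest multiplier has $\pi_h=1$, and the others have $\pi_h=1-\exp[-(\|h^+\|_1-\|h\|_1)/\beta]$.

**Condition 1.2.** For some $K_\circ>0$ and all $h\ge g$ in $\mathcal H$, $\ \|h\|^2-\|g\|^2\ge K_\circ(\|h\|_1-\|g\|_1)$.

We quote the result of Chernousova, Golubev and Krymova [4] in the form given in [8].

**Theorem 1.2.** *If $\mathcal H$ is a set of ordered multipliers, Conditions 1.1, 1.2 hold, and $\beta\ge4$, then for any $\mu$,*
$$D^\beta(\mu,\mathcal H)\le2\beta\sigma^2\log\Big[2+\frac{r(\mu,\mathcal H)}{\sigma^2}\Big]+C(K_\circ,\beta)\sigma^2. \tag{1.3}$$

The restriction $\beta\ge4$ comes from the method of Leung and Barron [15], see also [6], in which a term of Stein's formula has to be nonpositive. For projections, $\beta\ge2$ suffices. However, the simulations in [4, 8] favour $\beta\approx1$. Golubev and Ostrovski [8] proved concentration inequalities for every $\beta>0$, and these give a remainder of order $\sigma\sqrt{r(\mu,\mathcal H)}$. They left open whether the restriction $\beta\ge4$ matters for the estimate or only for the proof.

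Related work concerns other estimates or other models. Bellec and Yang [3] showed that $Q$-aggregation of ordered smoothers has remainder at most $K\sigma^2$. For a fixed dictionary in random design regression, exponential weighting is suboptimal at low temperatures [14] and optimal in expectation at high ones [11].

The next two theorems are our main result. They describe the passage from the logarithmic remainder to the square root one.

**Theorem 1.3.** *Let $\mathcal H$ be a set of ordered multipliers, let Conditions 1.1, 1.2 hold, and let $1\le\beta<4$. Then for any $\mu\in\mathbb R^n$,*
$$D^\beta(\mu,\mathcal H)\le2\beta\sigma^2\log\Big[2+\frac{r(\mu,\mathcal H)}{\sigma^2}\Big]+C(K_\circ)\sigma^2+\frac{K\sigma\sqrt{r(\mu,\mathcal H)}}{(4-\beta)^4}\exp\Big(-\frac2{4-\beta}\Big). \tag{1.4}$$

**Theorem 1.4.** *Let $1\le\beta<4$ and $L\ge1$. There exist $n$, a set $\mathcal H$ of at most two ordered multipliers satisfying Condition 1.2 with $K_\circ=1/2$, and $\mu\in\mathbb R^n$ with $r(\mu,\mathcal H)\le L\sigma^2$, such that under Condition 1.1*
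$$D^\beta(\mu,\mathcal H)\ge\frac{(4-\beta)^5\sigma^2\sqrt L}{K}\exp\Big(-\frac2{4-\beta}\Big)-K\sigma^2. \tag{1.5}$$

So the threshold 4 cannot be lowered. At the same time, the coefficient of the square root vanishes faster than any power of $4-\beta$.

The two theorems also locate the transition for a given oracle risk. Let $\mathcal D(\beta,L)$ be the supremum of $D^\beta(\mu,\mathcal H)/\sigma^2$ over all $n,\mathcal H,\mu$ as in Theorem 1.3 with $K_\circ=1/2$ and $r(\mu,\mathcal H)\le L\sigma^2$. By (1.4) and (1.5), as $L\to\infty$,
$$\mathcal D\Big(4-\frac x{\log L},\,L\Big)=\begin{cases}O(\log L),&0<x<4,\\ L^{1/2-2/x+o(1)},&x>4.\end{cases}$$

To prove Theorem 1.3, we keep the positive term in Stein's formula. We compensate for it with the gap between the oracle risk and the expected minimum of $\widehat R(Y,h)$, which the usual argument discards. The two quantities are related by a second integration by parts, along normalized gradients (Lemma 3.4). This step is inspired by bounds on the Gaussian perimeter of convex sets [2, 18] and by anti-concentration inequalities for Gaussian maxima [5].

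The same gap permits much lower temperatures when the coordinates of $\mu$ decrease. Consider the spectral cut-off family
$$\mathcal P_n=\{h^0,\dots,h^n\},\qquad h^k_i=\mathbf 1\{i\le k\}.$$

**Theorem 1.5.** *Let $\mathcal H=\mathcal P_n$, and let Condition 1.1 hold when $\beta>0$.*

*(i) If $\beta>5/4$, then for all $n$ and all $\mu$ with $|\mu_1|\ge\dots\ge|\mu_n|$,*
$$D^\beta(\mu,\mathcal P_n)\le C(\beta)\sigma^2 .$$

*(ii) If $0\le\beta<5/4$, then for all sufficiently large $n$ there is a vector $\mu$ with equal coordinates such that $r(\mu,\mathcal P_n)\le n\sigma^2$ and*
$$D^\beta(\mu,\mathcal P_n)\ge c(\beta)\sigma^2\sqrt n .$$

Thus, for such vectors, the threshold 2 of Leung and Barron is replaced by the exact value $5/4$. We do not settle the case $\beta=5/4$ itself, nor the exact power of $4-\beta$ in (1.4) and (1.5).

## 2 An example

The preceding theorems concern least favourable vectors. To compare temperatures at a given vector, we compute the remainder of the spectral cut-off for regularly decreasing coordinates.

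Let $\psi\ge0$ be a nonincreasing function on $(0,\infty)$ with $\psi(1)=1$ and $\psi'(1)=-\gamma<0$. Suppose that
$$\mu_i^2=\sigma^2\psi(i/\nu),\qquad i=1,\dots,n,\qquad n\ge2\nu. \tag{2.1}$$
This covers the fixed sequence $\mu_i=i^{-\gamma/2}$ with $\sigma\to0$, for which $\nu=\sigma^{-2/\gamma}$.

Let $\zeta$ be the maximizer of $W(x)-x^2$, where $W$ is a standard two-sided Brownian motion. It has Chernoff's distribution, and $\mathbf E\zeta^2\approx0.2636$ [10].

**Theorem 2.1.** *Fix $\psi$ and $\beta\ge0$. Assume (2.1), and Condition 1.1 when $\beta>0$. Then, as $\nu\to\infty$,*
$$D^\beta(\mu,\mathcal P_n)=\sigma^2\Big(\frac{72\nu}\gamma\Big)^{1/3}\Big[\frac{7-8\beta}3\,\mathbf E\zeta^2+o(1)\Big].$$

In units of $\sigma^2(72\nu/\gamma)^{1/3}\mathbf E\zeta^2/3$, the limiting remainders at the four temperatures simulated in [8] are as follows.

| $\beta$ | 0 | 1 | 2 | 4 |
|---|---|---|---|---|
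| remainder | 7 | −1 | −9 | −25 |

The sign changes at $\beta=7/8$, whatever $\gamma$ is. In particular, for large $\nu$, Akaike's method is worse than the oracle, while exponential weighting with $\beta=1$ is better.

The simulations in [8] use splines and the positive part of the excess loss, so they measure a different quantity. Note also that optimized weights can gain more over the oracle than exponential weights do here [19].

The proofs of Theorems 1.5 and 2.1 approximate $\widehat R(Y,h^k)$ near its minimum by a convex function plus a Brownian motion. Such approximations are familiar from cube root asymptotics [12]. Maillard [16] obtained one for cross-validation of projection estimates with decreasing coefficients.

## 3 Proofs

### 3.1 Auxiliary facts

By scaling, we take $\sigma=1$. Let $g\in\mathcal H$ minimize $R(\mu,\cdot)$, and put $r=R(\mu,g)$. For $h\in\mathcal H$ define
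$$e_h=R(\mu,h)-r,\qquad a_i^h=(1-g_i)^2-(1-h_i)^2,\qquad u^h=a^h\cdot Y,\qquad d_h^2=\mathbf E\|u^h\|^2,$$
$$X_h=\sum_ia_i^h(2\mu_i\xi_i+\xi_i^2-1),\qquad N_h=\sum_ia_i^h(\mu_i\xi_i+\xi_i^2-1).$$
Then
$$Z_h\stackrel{\rm def}=\widehat R(Y,g)-\widehat R(Y,h)=X_h-e_h,\qquad \nabla Z_h=2u^h,\qquad N_h=\langle\xi,u^h\rangle-\operatorname{div}u^h,$$
where derivatives are taken in $Y$. We have $|a_i^h|\le1$ and $|a^h_i|\le2|h_i-g_i|$. Since $\|h-g\|^2+\|(h-g)\cdot\mu\|^2\le R(\mu,h)+R(\mu,g)$, it follows that
$$d_h^2\le8r+4e_h. \tag{3.1}$$

We call $\{h\ge g\}$ and $\{h\le g\}$ the two *sides* of $\mathcal H$. On each side the $a_i^h$ have a common sign, and $|a_i^h|$ does not decrease as $h$ moves away from $g$.

The first lemma is a local version of a standard property of ordered processes, see [7, 13].

**Lemma 3.1.** *Let $V$ stand for $X$ or $N$, and let $p\ge1$. Suppose that $\mathcal G\subset\mathcal H$ lies on one side and that the values $d_h^2$, $h\in\mathcal G$, belong to an interval of length $\delta^2$. Then for $f\in\mathcal G$,*
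$$\Big\|\max_{h\in\mathcal G}|V_h-V_f|\Big\|_{L_p}\le K(\delta\sqrt p+p). \tag{3.2}$$
*Moreover, for $0<\alpha\le1$,*
$$\Big\|\max_{h\in\mathcal H}\big(|V_h|-\alpha d_h^2\big)\Big\|_{L_p}\le Kp/\alpha. \tag{3.3}$$

*Proof.* For $h,h'$ on the same side,
$$\sum_i(a_i^h-a_i^{h'})^2(1+\mu_i^2)\le\Delta\stackrel{\rm def}=|d_h^2-d_{h'}^2|.$$
Hence, by Bernstein's inequality,
$$\|V_h-V_{h'}\|_{L_p}\le K\big[\sqrt{p\Delta}+p\min(1,\sqrt\Delta)\big].$$

We may assume that $p\ge2$ is an integer. For each $j\ge p$, split the interval into $2^j$ equal parts and choose one multiplier from every occupied part. Write $V_h-V_f$ as the telescoping sum along the representatives of $h$. The maximum of $2^j$ random variables has $L_j$-norm at most twice their largest $L_j$-norm. So level $p$ contributes at most $K(\delta\sqrt p+p)$, and level $j>p$ contributes at most $Kj\delta2^{-j/2}$. This proves (3.2).

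Next, let $t_j=2^jp/\alpha^2$ and $M_j=\max\{|V_h|:d_h^2\le t_j\}$. Since $V_g=0$, (3.2) gives $\|M_j\|_{L_{3p}}\le K\sqrt{pt_j}$. The maximum in (3.3) is nonnegative and does not exceed
$$M_0+\sum_{j\ge1}[M_j-\alpha t_{j-1}]_+\le M_0+\sum_{j\ge1}\frac{M_j^3}{(\alpha t_{j-1})^2}.$$
The $j$th term has $L_p$-norm at most $K2^{-j/2}p/\alpha$. ∎

In what follows, a bar denotes averaging with the weights (1.2), for instance $\bar e=\sum_hw_he_h$. The symbols $\operatorname{Var}_w$ and $\operatorname{Cov}_w$ refer to the same weights. Put
$$U=\max_h\big(|X_h|+|N_h|-e_h/2\big),$$
and, for $\beta>0$,
$$J=\sum_hw_h\log\frac{\pi_h}{w_h},\qquad F=2\beta\log\sum_h\pi_h\mathrm e^{Z_h/(2\beta)}=\bar Z+2\beta J. \tag{3.4}$$
Inequality (3.5) and a bound for $\mathbf EJ$ appear in [4, 8]. We include a short proof.

**Lemma 3.2.** *Under Condition 1.1, for any $\beta>0$ and any numbers $y_h$,*
$$F\ge\max_hZ_h\ge0, \tag{3.5}$$
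$$\bar e\le2U+4\beta J,\qquad 0\le J\le\log\sum_h\pi_h\mathrm e^{-y_h}+\bar y. \tag{3.6}$$
*If Condition 1.2 also holds and $1\le\beta\le4$, then for $p\ge1$,*
$$\mathbf EJ\le\log(2+r)+C(K_\circ),\qquad \big\|F+\bar e+|\bar N|\big\|_{L_p}\le K(\sqrt{pr}+p)+C(K_\circ). \tag{3.7}$$

*Proof.* For $h\ge f$ we have $Z_h\ge Z_f-2(\|h\|_1-\|f\|_1)$. The sum $\sum_{h\ge f}\pi_h\exp[-(\|h\|_1-\|f\|_1)/\beta]$ telescopes to 1. Thus $F\ge Z_f$ for every $f$. As $Z_g=0$, this proves (3.5), and also $J\ge0$.

The first inequality in (3.6) follows from $0\le F\le U-\bar e/2+2\beta J$. The upper bound for $J$ is Jensen's inequality.

By (3.1) and (3.3), $\|U\|_{L_p}\le16\alpha r+Kp/\alpha$ for $\alpha\le1/16$. Therefore
$$\|U\|_{L_p}\le K(\sqrt{pr}+p).$$
By Conditions 1.1 and 1.2, the multipliers with $\|h\|^2\le x$ have total a priori weight at most $1+x/(K_\circ\beta)$. Take $M=r+32$ and $y_h=\|h\|^2/M\le1+e_h/M$. Then $\sum_h\pi_h\mathrm e^{-y_h}\le1+M/K_\circ$, and (3.6) gives
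$$J\le\Lambda+\bar e/M,\qquad \bar e\le4U+32\Lambda,\qquad\text{where }\Lambda=1+\log(1+M/K_\circ).$$
Since $F\le U+8J$ and $|\bar N|\le U+\bar e/2$, we obtain (3.7). ∎

**Lemma 3.3.** *For $\beta>0$,*
$$D^\beta=-\mathbf E\bar Z+\frac1\beta\mathbf E\sum_iY_i^2\big[2\operatorname{Cov}_w(a_i^h,h_i)-\beta\operatorname{Var}_w(h_i)\big], \tag{3.8}$$
$$\mathbf E\bar N=\frac1\beta\mathbf E\sum_iY_i^2\operatorname{Var}_w(a_i^h),\qquad \mathbf E\bar X=\frac1\beta\mathbf E\sum_i(Y_i^2+\mu_iY_i)\operatorname{Var}_w(a_i^h). \tag{3.9}$$

*Proof.* We follow the computation in [15]. Note that
$$\nabla w_h=w_h(u^h-\bar u)/\beta, \tag{3.10}$$
$$\|\bar\mu^\beta-\mu\|^2=\sum_hw_h\|h\cdot Y-\mu\|^2-\sum_iY_i^2\operatorname{Var}_w(h_i).$$
The difference $\|h\cdot Y-\mu\|^2-\widehat R(Y,h)$ equals $2[\langle\xi,h\cdot Y\rangle-\|h\|_1]$ plus a centered term that does not depend on $h$. By Stein's formula, its weighted average has expectation $2\mathbf E\sum_h\langle\nabla w_h,h\cdot Y\rangle$. Also, $\mathbf E\sum_hw_h\widehat R(Y,h)=r-\mathbf E\bar Z$. This gives (3.8).

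In the same way, $\mathbf E\bar N=\mathbf E\sum_h\langle\nabla w_h,u^h\rangle$ and $\mathbf E(\bar X-\bar N)=\mathbf E\sum_h\langle\nabla w_h,a^h\cdot\mu\rangle$. This gives (3.9). ∎

The following inequality is the key step in the proof of Theorem 1.3.

**Lemma 3.4.** *Let Condition 1.1 hold, $\beta>0$, $b>0$, and $\rho_h=\|u^h\|+b$. Then*
$$\mathbf E\bar\rho\le2b+\frac12\,\mathbf E\Big[(F+2\beta)\sum_hw_h\frac{N_h+1}{\rho_h}\Big].$$

*Proof.* Put $v^h=u^h/\rho_h$ and consider the vector field $V=(F+2\beta)\bar v$. Since $\nabla F=2\bar u$, (3.10) yields
$$\operatorname{div}V=2\langle\bar u,\bar v\rangle+\frac{F+2\beta}\beta\sum_hw_h\langle u^h-\bar u,v^h\rangle+(F+2\beta)\sum_hw_h\operatorname{div}v^h.$$
The map $u\mapsto u/(\|u\|+b)$ is the gradient of a convex function. Therefore
$$\sum_hw_h\langle u^h-\bar u,v^h\rangle=\frac12\sum_{h,f}w_hw_f\langle u^h-u^f,v^h-v^f\rangle\ge0.$$
By (3.5), the coefficient of this sum in $\operatorname{div}V$ is at least 2. So the first two terms of $\operatorname{div}V$ add up to at least
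$$2\sum_hw_h\langle u^h,v^h\rangle=2\sum_hw_h\frac{(\rho_h-b)^2}{\rho_h}\ge2\bar\rho-4b.$$
Next, since $|a_i^h|\le1$,
$$\operatorname{div}v^h=\frac{\operatorname{div}u^h}{\rho_h}-\frac{\sum_ia_i^h(u_i^h)^2}{\|u^h\|\rho_h^2}\ge\frac{\operatorname{div}u^h-1}{\rho_h},$$
where the subtracted term is zero if $u^h=0$. Hence $\langle\xi,v^h\rangle-\operatorname{div}v^h\le(N_h+1)/\rho_h$.

The field $V$ and its derivatives grow at most polynomially, so $\mathbf E\operatorname{div}V=\mathbf E\langle\xi,V\rangle$. The lemma follows. ∎

To apply Lemma 3.4, we need a bound for $N_h/\rho_h$ with the exact Gaussian exponent.

**Lemma 3.5.** *There is an absolute constant $K_1\ge1$ with the following property. For $T\ge2$, put*
$$\kappa=\sqrt2\,T,\qquad\eta=\mathrm e^{-T^2},\qquad b=K_1\big(4T+\mathrm e^{-T^2/2}\sqrt r\big),$$
$$S=\max_h\Big[\frac{N_h+1-\eta e_h}{\|u^h\|+b}-\kappa\Big]_+.$$
*Then $\mathbf P\{S>0\}\le KT^6\mathrm e^{-T^2/2}$, and $\|S\|_{L_p}\le KT$ for $p=T^2$.*

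*Proof.* We first show that for each $h$ and $0<\lambda\le1/2$,
$$\mathbf E\exp\big[\lambda N_h-\lambda^2(1+\lambda)\|u^h\|^2\big]\le1. \tag{3.11}$$
This expectation is a product over coordinates. With $t=\lambda a_i^h$, $c=1+\lambda$ and $Q=1-2t+2ct^2$, its $i$th factor equals
$$Q^{-1/2}\mathrm e^{-t}\exp\Big\{\mu_i^2t^2\Big[\frac{(1-2ct)^2}{2Q}-c\Big]\Big\}.$$
We have $2cQ-(1-2ct)^2=2c-1>0$. Also, $\mathrm e^{-2t}\le1-2t+2t^2(1+|t|)\le Q$, because $|t|\le\lambda\le1/2$. So each factor is at most 1.

Now let $d_-=b/K_1$ and $d_+^2=16r+\mathrm e^{4T^2}$, and consider three ranges of $d_h$. We use that a random variable exceeds $\mathrm e$ times its $L_p$-norm with probability at most $\mathrm e^{-p}=\mathrm e^{-T^2}$.

*The range $d_h\le d_-$.* By (3.2), the maximum of $|N_h|+1$ over this range has $L_p$-norm at most $KTd_-$. If $K_1$ is large enough, this maximum is at most $\kappa b$ with probability at least $1-\mathrm e^{-T^2}$. The contribution of this range to $\|S\|_{L_p}$ is at most $KT$.

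*The range $d_h\ge d_+$.* Here $e_h\ge d_h^2/8$ by (3.1). Hence
$$N_h+1-\eta e_h\le M-\eta d_+^2/16,\qquad M=1+\max_f\big(|N_f|-\eta d_f^2/16\big).$$
By (3.3) and Markov's inequality, $M>\eta d_+^2/16$ with probability at most $K/(\eta d_+)^2\le K\mathrm e^{-2T^2}$. Moreover, $[M-\eta d_+^2/16]_+\le4M^2/(\eta d_+^2)$. The $L_p$-norm of the last variable is at most $KT^4/(\eta^3d_+^2)\le K$.

*The range $d_-<d_h<d_+$.* Divide each side into cells according to the position of $d_h^2$ in a geometric grid with ratio $1+c_1T^{-4}$, where $c_1$ is a small absolute constant. Since $\log(d_+/d_-)\le KT^2$, there are at most $KT^6$ cells.

Fix a nonempty cell. Let $f$ be its element closest to $g$, and let $d=d_f\ge4T$. Put $x=(T-1/T)^2/2$ and $\lambda=\sqrt x/d<1/2$. Each of the following inequalities fails with probability at most $K\mathrm e^{-T^2/2}$:
$$\max_{h\in\text{cell}}|N_h-N_f|\le\frac d{2T}+KT^2,\qquad\big|\|u^f\|-d\big|\le2T,\qquad N_f\le\lambda(1+\lambda)\|u^f\|^2+\frac x\lambda.$$
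The first follows from (3.2) if $c_1$ is small enough. The second follows from Gaussian concentration, since $\|u^f\|$ is a 1-Lipschitz function of $\xi$ and $|\mathbf E\|u^f\|-d|\le1$. The third follows from (3.11).

When all three hold, $d/2\le\|u^f\|\le3d/2$ and
$$N_f\le2\sqrt x\,\|u^f\|+\frac{\sqrt x\,(\|u^f\|-d)^2}d+\frac{x\|u^f\|^2}{d^2}\le\Big(\kappa-\frac{\sqrt2}T\Big)\|u^f\|+KT^2.$$
On the cell, $\|u^h\|\ge\|u^f\|$. So, for large $K_1$, every $h$ in the cell satisfies
$$N_h+1\le\kappa\|u^h\|+KT^2\le\kappa(\|u^h\|+b).$$
A union bound over the cells and the two other ranges proves the first assertion.

Finally, on each cell,
$$\frac{|N_h|+1}{\|u^h\|+b}\le\frac{|N_h|+1}d\Big(1+\frac{\big|\|u^f\|-d\big|}b\Big).$$
The maximum of the first factor over the cell has $L_{2p}$-norm at most $KT$, by (3.2). The second factor has $L_{2p}$-norm at most $K$. Taking the maximum over cells costs a factor $(KT^6)^{1/p}\le K$. ∎

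The last two lemmas concern the spectral cut-off. Call $f:\mathbb R\to[0,\infty]$ a *drift* if it is convex and lower semicontinuous, $f(0)=0$, $f$ is finite on a nondegenerate interval, and $f(x)\to\infty$ as $|x|\to\infty$.

Let $B=\sqrt6\,W$. Almost surely, $B-f$ has a unique maximizer $x_f$. Indeed, a continuous Gaussian process on an interval whose increments have positive variance almost surely attains its supremum at most once [12, Lemma 2.6]. Put
$$G(f)=\mathbf E\max_x[B(x)-f(x)]\in(0,\infty),\qquad A(f)=\mathbf EB(x_f).$$

**Lemma 3.6.** *For every drift, $0\le A(f)\le2G(f)$. If, for some $q\ge1$, $f(cx)=c^qf(x)$ for all $c>0$ and all $x$, then*
$$A(f)=\frac{2q}{2q-1}G(f).$$

*Proof.* Clearly $B(x_f)\ge f(x_f)\ge0$. Let $\Gamma(c)=\mathbf E\max_x[cB(x)-f(x)]$. Evaluating at $x_f$ gives
$$\Gamma(c)\ge G(f)+(c-1)A(f),\qquad c>0. \tag{3.12}$$
For $c\ge1$, convexity gives $f(c^2x)\ge c^2f(x)$. Since $cB(c^2\,\cdot)$ has the law of $c^2B(\cdot)$, we get $\Gamma(c)\le c^2G(f)$. Letting $c\downarrow1$ in (3.12) proves the first claim.

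In the homogeneous case, Brownian scaling gives $\Gamma(c)=c^{2q/(2q-1)}G(f)$. Then (3.12) implies $A(f)=\Gamma'(1)$. ∎

For the parabola, this identity is known [9].

Now let $\mathcal H=\mathcal P_n$, and let $|\mu_i|$ be nonincreasing. Changing signs, we may assume $\mu_i\ge0$. We index the multipliers by $k$ and take $g=h^{k_*}$, where $\mu_i\ge1$ for $i\le k_*$ and $\mu_i\le1$ for $i>k_*$. Then $e_k$ is the sum of $|\mu_i^2-1|$ over the coordinates on which $h^k$ and $g$ differ.

Let $e(\cdot)$ be the linear interpolation of $e_k$, equal to $+\infty$ outside $[0,n]$. This function is convex. For real $m\ge1$, put
$$f_m(x)=e(k_*+mx)/\sqrt m .$$

**Lemma 3.7.** *Fix $\beta\ge0$, and assume Condition 1.1 if $\beta>0$.*

*(a) Suppose that for some $C_0\ge1$,*
$$|k-k_*|\le C_0(m+\sqrt m\,e_k),\qquad k=0,\dots,n. \tag{3.13}$$
*Then $|D^\beta|\le C(C_0,\beta)\sqrt m$.*

*(b) Consider a sequence of such problems with $m\to\infty$. Suppose that $f_m$ converges pointwise to a drift $f$, except possibly at the endpoints of $\{f<\infty\}$. Then*
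$$\frac{D^\beta}{\sqrt m}\to\frac{2(2-\beta)}3A(f)-G(f). \tag{3.14}$$

*Proof.* For projections $a^h=h-g$, so Lemma 3.3 gives
$$D^\beta=\mathbf E\big[(2-\beta)\bar N-\bar Z\big]. \tag{3.15}$$
This also holds for $\beta=0$, because $\|h\cdot Y-\mu\|^2-\|g\cdot Y-\mu\|^2=2N_h-Z_h$.

(a) In this proof $C$ depends only on $C_0$ and $\beta$. By (3.13),
$$d_k^2\le2|k-k_*|+e_k\le C(m+\sqrt m\,e_k).$$
So (3.3), with $\alpha$ a small multiple of $m^{-1/2}$, gives $\|U\|_{L_2}\le C\sqrt m$.

Let $\Theta=\max_kZ_k-\bar Z$. For $\beta>0$ we have $\Theta\le2\beta J$, by (3.4) and (3.5). Apply (3.6) with $y_k=|k-k_*|/M$ and $M=(1+8\beta)C_0m$. Using (3.13), we get
$$J\le\log(1+2M)+1+\frac{\bar e}{(1+8\beta)\sqrt m}\le\log(1+2M)+1+\frac{2U}{\sqrt m}+\frac J2.$$
Consequently,
$$\|\Theta\|_{L_2}\le C\log(2m),\qquad\|\bar e\|_{L_2}\le C\sqrt m. \tag{3.16}$$
For $\beta=0$, (3.16) holds because $\Theta=0$ and $\bar e\le2U$.

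Since $|\bar N|$ and $|\bar Z|$ are at most $U+3\bar e/2$, both have $L_2$-norm at most $C\sqrt m$. This proves (a).

(b) By convexity and the growth of $f$, (3.13) eventually holds with a fixed $C_0$. In view of the $L_2$-bounds above, it suffices to find the limit laws of $\bar Z/\sqrt m$ and $\bar N/\sqrt m$.

Put $Z^*=\max_kZ_k$ and $I=\{k:Z_k\ge Z^*-m^{1/4}\}$. By (3.16), $\bar Z=Z^*+o_P(\sqrt m)$, and the total weight outside $I$ is at most $\Theta m^{-1/4}=o_P(1)$. The definition of $U$ gives
$$e_k\le2U+2(Z^*-Z_k),\qquad|N_k|\le2U+Z^*-Z_k.$$
Hence $\max_{k\in I}e_k=O_P(\sqrt m)$, and
$$\sum_{k\notin I}w_k|N_k|\le2U\Theta m^{-1/4}+\Theta=o_P(\sqrt m).$$

For any fixed $M'$, the set $\{k:e_k\le M'\sqrt m\}$ is an interval of length $O(m)$ containing $k_*$. Replacing $\mu_i$ by 1 changes $X_k$ and $N_k$ by $O_P(m^{1/4})$, uniformly on this set. This follows from Doob's inequality, since $(\mu_i-1)^2\le|\mu_i^2-1|$.

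After this replacement, the steps of $X_k$ and $N_k$ are $2\xi_i+\xi_i^2-1$ and $\xi_i+\xi_i^2-1$. The first has variance 6, and their covariance is 4. Extend these random walks to all integers. By Donsker's theorem, with $k=k_*+mx$, the pair $(X_k,N_k)/\sqrt m$ converges to
$$\big(B(x),\ \tfrac23B(x)+B'(x)\big),$$
where $B'$ is a centered Brownian motion independent of $B$. By Skorokhod's representation, we may treat this convergence as almost sure and locally uniform.

The functions $f_m$ are monotone on each half-line, and $f(x)=\lim_{c\uparrow1}f(cx)$. Hence $\liminf f_m(x_m)\ge f(x)$ whenever $x_m\to x$. Conversely, each $x$ with $f(x)<\infty$ is a limit of grid points $x_m$ with $f_m(x_m)\to f(x)$.

It follows that $Z^*/\sqrt m\to\max(B-f)$, and that all rescaled points of $I$ converge to the unique maximizer $x_f$. Thus $\bar N/\sqrt m$ converges in law to $\frac23B(x_f)+B'(x_f)$. By symmetry, $\mathbf EB'(x_f)=0$, and (3.15) gives (3.14). ∎

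### 3.2 Proof of Theorem 1.3

For two multipliers with $h_i\ne f_i$,
$$h_i-f_i=y\,(a_i^h-a_i^f),\qquad y=(2-h_i-f_i)^{-1}\ge1/2.$$
Write the covariances in (3.8) as sums over pairs of multipliers and compare with (3.9). This gives
$$D^\beta\le-\mathbf E\bar Z+\varepsilon\,\mathbf E\bar N,\qquad\varepsilon=\max_{y\ge1/2}(2y-\beta y^2). \tag{3.17}$$

If $1\le\beta\le3$, then $\varepsilon\le1$. Also $-\bar Z\le2\beta J$, by (3.4) and (3.5). So (1.4) follows from (3.7) in this case.

Let $3<\beta<4$. Then $\varepsilon=1-\beta/4$. Put $T=\varepsilon^{-1/2}>2$, and take $\kappa,\eta,b,S$ from Lemma 3.5. This choice gives
$$\varepsilon\kappa^2/2=1. \tag{3.18}$$
With $\rho_h=\|u^h\|+b$, the definition of $S$ implies
$$\bar N\le\kappa\bar\rho+\eta\bar e+|\bar N|\,\mathbf 1\{S>0\},\qquad\sum_hw_h\frac{N_h+1}{\rho_h}\le\kappa+S+\frac{\eta\bar e}b.$$
Combining these inequalities with Lemma 3.4 and (3.18), we arrive at
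$$\varepsilon\,\mathbf E\bar N\le\mathbf EF+2\beta+\delta_1+\delta_2+\delta_3, \tag{3.19}$$
where
$$\delta_1=2\varepsilon\kappa b,\qquad\delta_2=\varepsilon\eta\,\mathbf E\bar e+\frac{\varepsilon\kappa\eta}{2b}\mathbf E\big[(F+2\beta)\bar e\big],$$
$$\delta_3=\varepsilon\,\mathbf E\big[|\bar N|\mathbf 1\{S>0\}\big]+\frac{\varepsilon\kappa}2\mathbf E\big[(F+2\beta)S\big].$$

Since $\varepsilon\kappa=\sqrt2/T$, we have
$$\delta_1\le K+K\mathrm e^{-T^2/2}\sqrt r.$$
By (3.7) with $p=2$, and since $b\ge\max(1,\mathrm e^{-T^2/2}\sqrt r)$,
$$\delta_2\le K\mathrm e^{-T^2/2}\sqrt r+C(K_\circ).$$

For $\delta_3$, we use Hölder's inequality with $p=T^2$. By Lemma 3.5, $\mathbf P\{S>0\}^{1-2/p}\le KT^6\mathrm e^{-T^2/2}$. Together with (3.7), this yields
$$\delta_3\le K\Big(\|\bar N\|_{L_p}+\frac{\|F+8\|_{L_p}\|S\|_{L_p}}T\Big)T^6\mathrm e^{-T^2/2}\le KT^7\mathrm e^{-T^2/2}\sqrt r+C(K_\circ).$$

Substitute (3.19) in (3.17). As $F-\bar Z=2\beta J$, we obtain
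$$D^\beta\le2\beta\,\mathbf EJ+KT^7\mathrm e^{-T^2/2}\sqrt r+C(K_\circ).$$
It remains to apply (3.7) and recall that $T^2=4/(4-\beta)$. ∎

### 3.3 Proof of Theorem 1.4

Put $\varepsilon=1-\beta/4$, $t=\varepsilon^{-1/2}$ and $k=\lceil K_0\varepsilon^{-2}\rceil$, where $K_0$ is a sufficiently large absolute constant.

If $L<k^9$, the first term in (1.5) is bounded by an absolute constant, and we can take $\mathcal H=\{0\}$, $\mu=0$. So assume that $l=\lfloor L/k\rfloor\ge k^8$.

Split $n=kl+l$ coordinates into two blocks, and define $\mathcal H=\{g,h\}$ and $\mu$ as follows.

| | $g_i$ | $h_i$ | $\mu_i^2$ | $a_i^h$ |
|---|---|---|---|---|
| first $kl$ coordinates | $1/2$ | $1/2+k^{-2}$ | $y$ | $k^{-2}-k^{-4}$ |
| last $l$ coordinates | $0$ | $k^{-1}$ | $0$ | $2k^{-1}-k^{-2}$ |

These multipliers are ordered. Since $\|h\|_1-\|g\|_1=2l/k$ and $\|h\|^2-\|g\|^2\ge l/k$, Condition 1.2 holds with $K_\circ=1/2$.

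For $0\le y\le2$, the variance $s^2$ of $X_h$ lies between $l/k^2$ and $10l/k^2$, and
$$R(\mu,h)-R(\mu,g)=\frac lk\big[1+k^{-1}+k^{-2}-y(1-k^{-2})\big].$$
This difference exceeds $ts$ at $y=0$ and is negative at $y=2$. Choose $y\in(0,2)$ so that it equals $ts$. Then $g$ is the oracle, $Z_h=X_h-ts$, and $r=kl(1+y)/4\le L$.

We first bound $D^\beta$ from below in terms of $Z_h$ alone. Write $w=w_h$ and $\varepsilon'=\varepsilon-51/k>0$. The bracket in (3.8) equals $w(1-w)$ times
$$2a_i^h(h_i-g_i)-\beta(h_i-g_i)^2.$$
This expression is at least $-4k^{-4}$ on the first block, and at least $[\varepsilon-1/(2k)](a_i^h)^2$ on the second.

The weight $w$ depends only on $|Y_1|,\dots,|Y_n|$. On the first block,
$$\mathbf E\big(\mu_iY_i\,\big|\,|Y_i|\big)=|\mu_iY_i|\tanh|\mu_iY_i|\le2Y_i^2 .$$
So (3.8) and (3.9) give
$$D^\beta+\mathbf EwZ_h-\varepsilon'\mathbf EwX_h\ge\frac{\mathbf E\,w(1-w)Q}{\beta k^3},\qquad Q=50\sum_{i>kl}Y_i^2-\frac7k\sum_{i\le kl}Y_i^2.$$
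Here $\mathbf EQ\ge29l$ and $\operatorname{Var}Q\le Kl$. Hence $\mathbf E[-Q]_+\le\operatorname{Var}Q/(4\mathbf EQ)\le K$, and
$$D^\beta\ge\varepsilon'ts\,\mathbf Ew-(1-\varepsilon')\mathbf E[Z_h]_+-K. \tag{3.20}$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Group each coordinate of the second block with $k$ coordinates of the first. Then $kX_h$ is a sum of $l$ i.i.d. centered variables, with variance in $[1,10]$ and subexponential norm bounded by an absolute constant. For such sums, Cramér's theorem on moderate deviations (see [20]) gives
$$\Big|\frac{\mathbf P\{X_h>sx\}}{\bar\Phi(x)}-1\Big|\le\frac{K(1+x^3)}{\sqrt l}\le\frac K{k^2},\qquad0\le x\le l^{1/12}.$$
For large $K_0$ we have $t+1\le l^{1/12}$. Moreover, Bernstein's inequality and $t^2\le\sqrt k$ give
$$\int_{l^{1/12}}^\infty\mathbf P\{X_h>sx\}\,dx\le K\exp(-k^{4/3}/K)\le\varphi(t)/k.$$
Therefore
$$\mathbf E[Z_h]_+\le s\big[\varphi(t)-t\bar\Phi(t)+K\varphi(t)/k\big].$$
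Next, $\pi_h=1\ge\pi_g$, so $w\ge1-\mathrm e^{-Z_h/8}$ when $Z_h\ge0$. Since $s\ge k^3$,
$$\mathbf Ew\ge(1-\mathrm e^{-k/8})\,\mathbf P\{Z_h>s/k^2\}\ge(1-K/k)\bar\Phi(t).$$

Substitute these bounds in (3.20). The standard bounds for Mills' ratio give $\varphi(t)/(1+\varepsilon)\le t\bar\Phi(t)\le\varphi(t)$. Thus
$$D^\beta\ge s\Big[t\bar\Phi(t)-(1-\varepsilon)\varphi(t)-\frac{K\varphi(t)}k\Big]-K\ge s\varphi(t)\Big[\frac{\varepsilon^2}2-\frac Kk\Big]-K.$$
The constants here do not depend on $K_0$, so the last bracket is at least $\varepsilon^2/4$ when $K_0$ is large. Finally,
$$s\ge\frac{\sqrt l}k\ge\frac{\varepsilon^3\sqrt L}K,\qquad\varphi(t)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac2{4-\beta}\Big),$$
and (1.5) follows. ∎

### 3.4 Proof of Theorem 1.5

(i) Suppose that $D^\beta\to+\infty$ along a sequence of problems with nonincreasing $|\mu_i|$. For each problem, let $m$ be the smallest positive integer such that
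$$\min\{e(k_*-m),\,e(k_*+m)\}\ge\sqrt m.$$
By convexity, (3.13) holds with $C_0=1$. Hence Lemma 3.7(a) forces $m\to\infty$.

We have $f_m(\pm1)\ge1$. By the minimality of $m$, one of the two values $f_m(\pm(1-1/m))$ is less than 1. The functions $f_m$ are convex and monotone on each half-line. So, by Helly's selection theorem, a subsequence converges pointwise to a convex function with values in $[0,\infty]$.

This limit is at least $|x|$ for $|x|\ge1$, and it is finite on $[0,1)$ or on $(-1,0]$. Its lower semicontinuous version $f$ is therefore a drift. By Lemmas 3.7(b) and 3.6, along this subsequence,
$$\lim\frac{D^\beta}{\sqrt m}=\frac{2(2-\beta)}3A(f)-G(f)\le-\min\Big\{1,\frac{4\beta-5}3\Big\}G(f)<0.$$
This contradicts $D^\beta\to+\infty$.

(ii) For $0<M\le\infty$, let $f^M(x)=x$ for $0\le x\le M$, and $f^M(x)=\infty$ otherwise. By Lemma 3.6 with $q=1$, the right-hand side of (3.14) at $f^\infty$ equals
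$$\frac{5-4\beta}3\,G(f^\infty)>0.$$

Almost surely, $x_{f^M}=x_{f^\infty}$ for all large $M$. Also,
$$0\le\max(B-f^M)\le B(x_{f^M})\le2\sup_{x\ge0}[B(x)-x/2],$$
and the last variable is integrable. By dominated convergence, the right-hand side of (3.14) is positive at $f^M$ for some finite $M=M(\beta)$.

Take $m=n/M$ and $\mu_i^2=1-m^{-1/2}$ for all $i$. Then $k_*=0$, $r\le n$ and $f_m=f^M$. Lemma 3.7(b) completes the proof. ∎

### 3.5 Proof of Theorem 2.1

Take $k_*=\lfloor\nu\rfloor$ and $m=\nu^{2/3}$. Since $\psi'(1)=-\gamma$, the functions $f_m$ converge pointwise to $f(x)=\gamma x^2/2$.

By Lemma 3.6, $A(f)=4G(f)/3$, and so $\mathbf Ef(x_f)=A(f)-G(f)=G(f)/3$. Lemma 3.7(b) now gives
$$\frac{D^\beta}{\nu^{1/3}}\to\frac{7-8\beta}9\,G(f)=\frac{7-8\beta}3\,\mathbf Ef(x_f).$$
By Brownian scaling, $x_f$ has the law of $(24/\gamma^2)^{1/3}\zeta$. Hence $\mathbf Ef(x_f)=(72/\gamma)^{1/3}\mathbf E\zeta^2$. ∎

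## References

1. H. Akaike, Information theory and an extension of the maximum likelihood principle, *Proc. 2nd Intern. Symp. Inform. Theory* (1973), 267–281.
2. K. Ball, The reverse isoperimetric problem for Gaussian measure, *Discrete Comput. Geom.* 10 (1993), 411–420.
3. P. C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517.
4. E. Chernousova, Yu. Golubev and E. Krymova, Ordered smoothers with exponential weighting, *Electron. J. Statist.* 7 (2013), 2395–2419.
5. V. Chernozhukov, D. Chetverikov and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, *Probab. Theory Related Fields* 162 (2015), 47–70.
6. A. Dalalyan and J. Salmon, Sharp oracle inequalities for aggregation of affine estimators, *Ann. Statist.* 40 (2012), 2327–2355.
7. Yu. Golubev, On universal oracle inequalities related to high-dimensional linear models, *Ann. Statist.* 38 (2010), 2751–2780.
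8. Yu. Golubev and D. Ostrovski, Concentration inequalities for the exponential weighting method, *Math. Methods Statist.* 23 (2014), 20–37.
9. P. Groeneboom, Vertices of the least concave majorant of Brownian motion with parabolic drift, *Electron. J. Probab.* 16 (2011).
10. P. Groeneboom and J. A. Wellner, Computing Chernoff's distribution, *J. Comput. Graph. Statist.* 10 (2001), 388–400.
11. M. M. Høgsgaard, P. Rebeschini and T. Wegel, Aggregation with exponential weights is optimal in expectation, arXiv:2607.02247.
12. J. Kim and D. Pollard, Cube root asymptotics, *Ann. Statist.* 18 (1990), 191–219.
13. A. Kneip, Ordered linear smoothers, *Ann. Statist.* 22 (1994), 835–866.
14. G. Lecué and S. Mendelson, On the optimality of the aggregate with exponential weights for low temperatures, *Bernoulli* 19 (2013), 646–675.
15. G. Leung and A. Barron, Information theory and mixing least-squares regressions, *IEEE Trans. Inform. Theory* 52 (2006), 3396–3410.
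16. G. Maillard, Local asymptotics of cross-validation in least-squares density estimation, arXiv:2106.09962.
17. C. L. Mallows, Some comments on $C_p$, *Technometrics* 15 (1973), 661–675.
18. F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, *Lecture Notes in Math.* 1807 (2003), 169–187.
19. J. Peng and Y. Yang, On improvability of model selection by model averaging, *J. Econometrics* 229 (2022), 246–262.
20. L. Saulis and V. Statulevičius, *Limit Theorems for Large Deviations*, Kluwer, 1991.
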